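# MULTIPLE ROOTS AND THE COST OF A LARGE NEIGHBORHOOD FOR NOISY MARKOV FIELDS

Claude

*Autonomous unpublished manuscript*

A binary Markov random field on $\mathbb Z^d$ is observed on $n$ pixels after independent flips of unknown probability, and is fitted by the model of all stationary interactions of range $R$. The noise level is a root of the polynomial equations of Barsky and Gandolfi, and we ask for its multiplicity. If the true range is $r>0$, the least multiplicity among equations valid for all boundary conditions is $k=\lfloor R/r\rfloor$, in every dimension and at every temperature. We construct a confidence interval, valid throughout a compact parameter set, of expected length $O(n^{-1/(2k)})$. Under a mixing condition this order is optimal, and the local minimax rate of estimation is $n^{-1/2}$ for $R<2r$, $n^{-1/6}$ for $R=2r$ and $n^{-1/10}$ for $R=3r$; for other ratios we give bounds. Near a non-Bernoulli first-order chain with two unknown flip probabilities, the local minimax rate is $n^{-1/(4R-2)}$ for every order $R$.

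*AMS subject classifications.* Primary 62M40; secondary 62C20, 62F25.

*Key words and phrases.* Noisy Markov random fields, polynomial relations, overfitting, local minimax rate.

**1. Introduction.** A standard model for a black and white picture is a Markov random field on $\mathbb Z^d$, seen after each pixel has been flipped independently with probability $\varepsilon_0$. The interaction $\theta_0$ is unknown, and usually so is its range $r$. One therefore fits a model whose range $R$ is believed to be generous. If $\varepsilon_0$ is known, the interaction can still be estimated from $n$ pixels at rate $n^{-1/2}$. We show that if $\varepsilon_0$ is unknown, the choice of $R$ changes the exponent.

Frigessi and Piccioni (1990) estimated the noisy planar Ising model by moments, and Comets and Gidas (1992) studied the consistency of maximum likelihood. Barsky and Gandolfi (1995) proposed a general method that needs no simulation. One applies the inverse of the noise, at a trial level $\varepsilon$, to the frequencies of local patterns, and inserts the result in a polynomial relation satisfied by the noiseless model. This gives an equation in $\varepsilon$. Their consistency theorem assumes that $\varepsilon_0$ is a single root, and the smallest real root, of the limiting equation. They suggested that such equations might always exist.

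We ask what the multiplicity of this root is when the relation and its window are chosen as well as possible, and what that number means statistically. For every non-Bernoulli interaction the answer is
$$k=\lfloor R/r\rfloor .$$
This holds at all temperatures for relations valid under every boundary condition. For mixing fields it holds for all relations, including any obtained from an exact solution. A single root is thus available precisely when $r>R/2$.

The multiplicity limits every procedure, whether or not it uses polynomial relations. At a mixing field, the shortest confidence intervals for $\varepsilon_0$ that are valid throughout the model have length of order $n^{-1/(2k)}$. When $k\ge2$, locally uniform point estimation is slower still. For the planar nearest-neighbor Ising model at high temperature we obtain the following exact orders.

| Fitted neighborhood | Multiplicity | Interval length | Local minimax error |
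|---|---|---|---|
| $3\times3$ | 1 | $n^{-1/2}$ | $n^{-1/2}$ |
| $5\times5$ | 2 | $n^{-1/4}$ | $n^{-1/6}$ |
| $7\times7$ | 3 | $n^{-1/6}$ | $n^{-1/10}$ |

Our upper bounds need no mixing, and the procedures attaining them do not use $r$.

These cases lie outside the regular theory of hidden Markov chains, which assumes nonsingular information [Bickel, Ritov and Rydén (1998)]. Rates of the form $n^{-1/(2k)}$ are familiar in singular models for independent data [Rotnitzky, Cox, Bottai and Robins (2000)]. The closest precedent is the local minimax rate $n^{-1/(4(m-m_0)+2)}$ for mixtures with $m$ components near one with $m_0$ [Heinrich and Kahn (2018)]. From that work we take the distinction between perturbing one parameter point and perturbing two at once. For hidden Markov chains, Abraham, Gassiat and Naulet (2023) study the approach to independence, and Pham, Le, Rinaldo and Ho (2026) study merging emissions and surplus states. Here the number of colors is correct, the emissions are well separated and the field is far from independent. Only the range is overstated, and we know of no earlier determination of the resulting rates.

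The proofs treat noise as a flow on interactions. The conditional odds ratios between pairs of pixels obey an approximate matrix Riccati equation along this flow. It shows that each order in the noise extends the range by exactly $r$. After rescaling, it also gives the uniform estimate behind the minimax upper bound.

Some matters remain open. For symmetric noise our minimax bounds match only when $R<2r$, $R=2r$ or $R=3r$. The statistical lower bounds assume mixing. Our window is larger than the complete neighborhood of a pixel, and we do not address the smallest root condition.

Section 2 states the results, and Sections 3 and 4 prove them. Section 5 treats first-order chains and finds the minimax rate for every $R$ when the two colors may be flipped with different probabilities.

**2. Definitions and the main results.** Fix a norm $\|\cdot\|$ on $\mathbb R^d$, put $B_L=\{i\in\mathbb Z^d:\|i\|\le L\}$, and fix $R$ with $B_R\ne\{0\}$. For a configuration $x$ of signs, $x^i$ is $x$ flipped at $i$, and $\Delta_iF(x)=F(x^i)-F(x)$. A *table* on a finite set $V$ is a row vector indexed by $\{-1,1\}^V$. The marginal of a measure $\mu$ on $V$ is the table $\mu_V$. Euclidean norms of tables and parameters are written $|\cdot|$. The positive constants $c,C$ may change from line to line.

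*The original image.* An *interaction* is a translation invariant real function $\theta$ of the nonempty finite sets $S\subset\mathbb Z^d$ which vanishes on sets of large diameter. Its formal log-density is
$$H_\theta(x)=\sum_S\theta(S)\prod_{i\in S}x_i .$$
The function $\Delta_0H_\theta$ is a finite sum, and it determines $\theta$ linearly. Distinct pixels $i,j$ are *neighbors* if $\Delta_i\Delta_jH_\theta\not\equiv0$, that is, if some $S$ with $\theta(S)\neq0$ contains both. Let $N(\theta)$ be the set of neighbors of $0$. The *range* $r(\theta)$ is the largest norm in $N(\theta)$. If $N(\theta)$ is empty, then $r(\theta)=0$ and $\theta$ is *Bernoulli*. The interactions of range at most $R$ form a finite-dimensional space $\Theta_R$.

Let $\mu^\theta_{V,\bar x}$ be the finite volume field on $V$, proportional to $e^{H_\theta}$, with boundary condition $\bar x$. Let $\mathscr M_\theta$ be the set of stationary measures with these conditional distributions, and put
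$$\mathscr T_\theta(V)=\text{the convex hull of the tables }\mu^\theta_{V,\bar x}.$$
This set contains $\mu_V$ for every $\mu\in\mathscr M_\theta$. Its tables have entries bounded away from zero, uniformly for bounded $\theta\in\Theta_R$, and
$$\Delta_i\log M=\Delta_iH_\theta\qquad\text{if }M\in\mathscr T_\theta(V),\quad i+B_R\subset V. \tag{2.1}$$

Throughout, $\Theta\subset\Theta_R$ is compact and $\theta_0$ is a non-Bernoulli point in its interior. We write $r=r(\theta_0)$ and $k=\lfloor R/r\rfloor$.

We call $\theta_0$ *mixing* if the following two inequalities hold with common constants for all $\theta\in\Theta_R$ near $\theta_0$, all cubes $V$, and all fields $\gamma=\mu^\theta_{V,\bar x}$ and $\gamma'=\mu^\theta_{V,\bar x'}$:
$$K(\pi\mid\gamma)\le C\sum_{i\in V}\sum_x\pi(x)\,K(\pi_i^x\mid\gamma_i^x), \tag{2.2}$$
$$\mathrm{TV}(\gamma_\Lambda,\gamma'_\Lambda)\le C|\Lambda|e^{-c\,\mathrm{dist}(\Lambda,V^c)}\qquad(\Lambda\subset V). \tag{2.3}$$
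Here $\pi$ is any positive probability table on $V$, $\pi_i^x$ is its conditional law at $i$ given the rest of $x$, $K$ is relative entropy and TV is total variation distance. Inequality (2.2) is a form of the logarithmic Sobolev inequality [see the introduction of Caputo and Parisi (2021)]. Both inequalities hold under complete analyticity, which is an open condition [Dobrushin and Shlosman (1987), Stroock and Zegarlinski (1992)]. In particular, they hold for all $\theta_0$ when $d=1$, and at high temperature for any $d$.

*The noise.* Fix $\bar\varepsilon<\frac12$ and $0<\varepsilon_0<\bar\varepsilon$. The observed image $Y$ comes from $X\sim\mu\in\mathscr M_\theta$ by independent flips of probability $\varepsilon$. On any window this multiplies tables on the right by an invertible matrix $A_\varepsilon$. Put
$$s(\varepsilon)=-\tfrac12\log(1-2\varepsilon),\qquad T_{s(\varepsilon)}=A_\varepsilon\qquad(-\infty<\varepsilon<\tfrac12).$$
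Then $T_sT_t=T_{s+t}$ for all real $s,t$.

*Polynomial relations.* A *relation* is a polynomial $Q$ in the entries of a table on some finite $V$, such that $Q(\mu_V)=0$ for all $\theta\in\Theta$ and $\mu\in\mathscr M_\theta$. It is *structural* if it vanishes on all of $\mathscr T_\theta(V)$ for every $\theta\in\Theta$. The relations in Lemma 3 of Barsky and Gandolfi (1995) are structural.

The *multiplicity* of $Q$ at $\mu\in\mathscr M_{\theta_0}$ is the order of the root $\varepsilon=\varepsilon_0$ of $Q(\mu_VA_{\varepsilon_0}A_\varepsilon^{-1})$. Equivalently, it is the order of the zero of $Q(\mu_VT_s)$ at $s=0$. A null relation has infinite multiplicity.

MULTIPLICITY THEOREM. *Let $\mu\in\mathscr M_{\theta_0}$.*

(i) *Every structural relation has multiplicity at least $k$ at $\mu$. If $\theta_0$ is mixing, so does every relation.*

(ii) *There is a window $W$, depending only on $R$ and the norm, on which some structural relation of the form*
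$$Q(M)=M(x)M((x^0)^j)-M(x^0)M(x^j),\qquad j\in W\setminus B_R, \tag{2.4}$$
*has multiplicity exactly $k$ at $\mu$.*

*Definition of an estimator.* The window $W$ is specified after Lemma 1. Observe $Y$ on a cube $\Lambda$ of $n$ pixels, large enough that $\Lambda^\circ=\{i:i+W\subset\Lambda\}$ has at least $n/2$ points. Let $\hat M$ be the table of relative frequencies of the patterns $Y_{i+W}$, $i\in\Lambda^\circ$, and put
$$J(\theta,\varepsilon)=\mathrm{dist}\big(\hat MA_\varepsilon^{-1},\mathscr T_\theta(W)\big). \tag{2.5}$$
Let $(\hat\theta,\hat\varepsilon)$ minimize $J$ over $\Theta\times[0,\bar\varepsilon]$. For $0<\alpha<\frac12$, let $I$ be the smallest closed interval containing every $\varepsilon\in[0,\bar\varepsilon]$ with
$$\min_{\theta\in\Theta}J(\theta,\varepsilon)^2\le C_0/(\alpha n),$$
where $C_0$ is the constant of Lemma 6. An interval is *honest* if it covers $\varepsilon$ with probability at least $1-\alpha$ for all $(\theta,\varepsilon)\in\Theta\times[0,\bar\varepsilon]$ and all $\mu\in\mathscr M_\theta$.

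CONFIDENCE THEOREM. (i) *The interval $I$ is honest. At $(\theta_0,\varepsilon_0)$ its expected length is at most $Cn^{-1/(2k)}$, for every $\mu\in\mathscr M_{\theta_0}$.*

(ii) *If $\theta_0$ is mixing and $n$ is large, every honest interval has expected length at least $cn^{-1/(2k)}$ at $(\theta_0,\varepsilon_0)$.*

Put $\kappa_-=\kappa_+=1$ if $k=1$. If $k\ge2$, put
$$\kappa_-=\text{the least odd integer greater than }k,\qquad \kappa_+=2R/r-1 .$$

ESTIMATION THEOREM. (i) *There is a neighborhood $U$ of $\theta_0$ such that, uniformly in $\theta\in U$, $\varepsilon\in[0,\bar\varepsilon]$ and $\mu\in\mathscr M_\theta$,*
$$E\big(|\hat\varepsilon-\varepsilon|+|\hat\theta-\theta|\big)\le Cn^{-1/(2\kappa_+)}.$$

(ii) *Let $\theta_0$ be mixing. On any fixed neighborhood of $(\theta_0,\varepsilon_0)$, and for large $n$, every estimator of $\varepsilon$ has maximal expected error at least $cn^{-1/(2\kappa_-)}$. If $k\ge2$, the same holds for estimators of $\theta$.*

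The exponents agree for $R<2r$, $R=2r$ and $R=3r$, where they equal $1$, $3$ and $5$.

**3. Multiplicity.** We prove the multiplicity theorem after three lemmas. For use in Section 5 we allow, in Lemmas 1 and 5, a more general group $T_s$. It is generated by flipping the color $\pm1$ at a real rate $\lambda(\pm1)$, with $\max|\lambda(\pm1)|=1$. Symmetric noise is the case $\lambda\equiv1$.

Let $M$ be a positive table on $V$, and let $H=\log(MT_s)$ for small $s$. The forward equation reads
$$\partial_sH=\sum_{l\in V}\big(z_l-\lambda(x_l)\big),\qquad z_l=\lambda(-x_l)e^{\Delta_lH}. \tag{3.1}$$
For $i\ne j$ put $F_{ij}=\Delta_i\Delta_jH$ and $f_{ij}=e^{F_{ij}}-1$, and put $f_{ii}=0$. For $l\notin\{i,j\}$,
$$\Delta_i\Delta_jz_l=f_{il}z_lf_{lj}+z_le^{F_{il}+F_{lj}}\big(e^{\Delta_lF_{ij}}-1\big),$$
while $\Delta_jz_i=z_if_{ij}$. Since $\partial_sf_{ij}=(1+f_{ij})\partial_sF_{ij}$, we obtain
$$\partial_sf_{ij}=\sum_lf_{il}z_lf_{lj}+O(\|f_{ij}\|_\infty)\qquad(i\ne j). \tag{3.2}$$
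The constant depends only on $V$ and on upper and lower bounds for the entries of $MT_s$.

The right side of (3.1), summed over $\mathbb Z^d$ with $H=H_\theta$ and with constants discarded, defines an interaction $\Gamma(\theta)$. The map $\Gamma$ is analytic from $\Theta_L$ to $\Theta_{2L}$ for every $L$. Hence $\partial_s\Phi=\Gamma(\Phi)$ has a unique formal solution
$$\Phi(s,\theta)=\sum_{m\ge0}s^m\Phi_m(\theta),\qquad\Phi_0(\theta)=\theta,$$
with $\Phi_m$ analytic from $\Theta_L$ to $\Theta_{2^mL}$. Uniqueness gives the formal identity $\Phi(s,\Phi(t,\theta))=\Phi(s+t,\theta)$.

The evolution of interactions under spin flips was studied by van Enter, Fernández, den Hollander and Redig (2002). Generating an expansion from a differential equation is an idea of Brydges and Kennedy (1987). The first lemma is akin to the finite window property of low-noise expansions in Zuk, Kanter and Domany (2005).

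LEMMA 1. *For each $m\ge1$ there is $L_m\ge R$, depending only on $m$ and $R$, such that if $\theta\in\Theta_R$, $M\in\mathscr T_\theta(V)$ and $i+B_{L_m}\subset V$, then*
$$\Delta_i\log(MT_s)=\sum_{p<m}s^p\Delta_iH_{\Phi_p(\theta)}+O(s^m).$$
*For fixed $V$, the error is uniform in $M$, $\lambda$ and bounded $\theta$.*

PROOF. The entries of $M$ are bounded below, so $\log(MT_s)=\sum_p s^ph_p$ has uniformly bounded Taylor remainders. We show that $\Delta_ih_p=\Delta_iH_{\Phi_p(\theta)}$ when $i$ is far enough from $V^c$. For $p=0$ this is (2.1).

Suppose that it holds up to order $p$ at every pixel within distance $2^pR$ of $i$. By (3.1), $h_{p+1}$ is a sum over $l$ of a fixed function of $x_l,\Delta_lh_0,\dots,\Delta_lh_p$. The terms with $\|l-i\|>2^pR$ do not depend on $x_i$, because $\Delta_l\Delta_ih_q=0$ for $q\le p$. The remaining terms agree with those in the recursion for $\Phi_{p+1}$. □

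Let $r_*$ be the least norm of a nonzero lattice vector. We fix an integer $m_*>2R/r_*$ and take $W=B_{2R+L_{m_*}}$. On $W$, Lemma 1 then applies with $m=m_*$ at every $i\in B_{2R}$.

LEMMA 2. *Let the noise be symmetric and $\theta$ non-Bernoulli.*

(a) *The range of $\Phi_m(\theta)$ is exactly $(m+1)r(\theta)$.*

(b) *For $m\ge2$, the range of $2\Phi_m(\theta)-\Gamma'(\theta)\Phi_{m-1}(\theta)$ is at most $m\,r(\theta)$.*

PROOF. Let $D$ be the distance in the neighbor graph of $\theta$ on $\mathbb Z^d$. Start (3.2) from $M=\mu^\theta_{V,+}$, and let $f=(f_{ij}(0))$ and $Z=\mathrm{diag}(z_l(0))$. Only neighboring pairs have nonzero entries in $f$. We claim that
$$f_{ij}(s)=s^m[(fZ)^mf]_{ij}+O(s^{m+1})\qquad\text{if }D(i,j)\ge m+1. \tag{3.3}$$
The matrix entry is a sum over walks of $m+1$ steps, so it vanishes if $D(i,j)>m+1$.

The claim is clear for $m=0$. Assume it for all orders below $m$. Then $f_{ij}(s)=O(s^m)$. In the sum in (3.2), a pixel $l$ with $D(i,l)+D(l,j)>m+1$ contributes $O(s^m)$. For each $p=1,\dots,m$, the pixels with $D(i,l)=p$ and $D(l,j)=m+1-p$ together contribute $s^{m-1}[(fZ)^mf]_{ij}+O(s^m)$. Integration proves (3.3).

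Taking $V$ large and using Lemma 1, we get
$$\Delta_i\Delta_jH_{\Phi_m(\theta)}=[(fZ)^mf]_{ij}\qquad\text{if }m\ge1,\ D(i,j)\ge m+1, \tag{3.4}$$
where $f$ and $Z$ are now computed from $H_\theta$. In particular, the range in (a) is at most $(m+1)r(\theta)$.

For equality, choose a vertex $v$ of the convex hull of $N(\theta)$ with $\|v\|=r(\theta)$. Let $\xi$ be a linear functional whose unique maximum on $N(\theta)$ is at $v$. The only walk of at most $m+1$ steps from $0$ to $(m+1)v$ is the straight one, so the corresponding entry in (3.4) is
$$\prod_{p=0}^mf_{pv,(p+1)v}\prod_{p=1}^mz_{pv}.$$
Now $\Delta_0\Delta_vH_\theta=x_0x_v\varphi(x)$, where $\varphi\not\equiv0$ depends only on the common neighbors $l$ of $0$ and $v$. As $N(\theta)=-N(\theta)$, these satisfy $0<\xi(l)<\xi(v)$. The translates of $\varphi$ by $0,v,\dots,mv$ therefore depend on disjoint sets of pixels, and some $x$ makes them all nonzero. This proves (a).

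For (b), let $H'=H_{\Phi_{m-1}(\theta)}$. The log-density of $\Gamma'(\theta)\Phi_{m-1}(\theta)$ is $\sum_lz_l\Delta_lH'$. If $D(i,j)\ge m+1\ge3$, then $\Delta_i\Delta_j$ annihilates $H'$ and every $z_l$. Hence
$$\Delta_i\Delta_j\sum_lz_l\Delta_lH'=\sum_l\big(\Delta_iz_l\,\Delta_l\Delta_jH'+\Delta_jz_l\,\Delta_l\Delta_iH'\big)=2[(fZ)^mf]_{ij},$$
by (3.4) at order $m-1$. Comparison with (3.4) at order $m$ finishes the proof. □

The next lemma turns an identity between formal series into a comparison of whole images.

LEMMA 3. *Let $\theta_0$ be mixing and the noise symmetric. Let $\theta_1(s),\theta_2(s)$ be polynomial curves in $\Theta_R$, equal to $\theta_0$ at $s=0$, with*
$$\Phi(s,\theta_1(s))\equiv\theta_2(s)\pmod{s^m}.$$
*Let $\mu^1\in\mathscr M_{\theta_1(s)}$ and $\mu^2\in\mathscr M_{\theta_2(s)}$. For small $s>0$, every cube $\Lambda$ of side $\ell$ and every integer $g\ge1$,*
$$\mathrm{TV}(\mu^1_\Lambda T_s,\mu^2_\Lambda)\le Cs^m(\ell+2g)^{d/2}+C\ell^de^{-cg}.$$

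PROOF. Let $V$ be a large cube, $\pi=\mu^1_VT_s$ and $\gamma=\mu^{\theta_2(s)}_{V,+}$. Suppose that $V_i=i+B_{L_m}\subset V$. Conditioning on the original image outside $V_i$ shows that $\pi(y^i)/\pi(y)$ is a weighted average of the same ratios for the tables $\mu^{\theta_1(s)}_{V_i,\bar x}T_s$. By Lemma 1 and Taylor's theorem,
$$\Delta_i\log\pi=\Delta_iH_{\theta_2(s)}+O(s^m),$$
uniformly in $V$. At the other pixels $\Delta_i\log\pi$ is bounded, since $\pi$ is a mixture of flipped copies of $\mu^1_V$. Two laws on $\{-1,1\}$ whose log odds differ by $\eta$ have relative entropy at most $\eta^2/8$. Thus (2.2) gives
$$K(\pi\mid\gamma)\le Cs^{2m}|V|+o(|V|). \tag{3.5}$$

Let $V$ be tiled by $N$ cubes of side $\ell+2g$, each with a central copy of $\Lambda$. Let $\delta$ be the distance to be bounded. Choose an event on $\Lambda$ with probability $p$ under $\mu^2$ and $p+\delta$ under $\mu^1T_s$, and let $S$ count the copies in which it occurs.

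By (2.3), its $\gamma$-probability in any copy, given everything outside that tile, is at most $p+\delta'$, where $\delta'=C\ell^de^{-cg}$. The entropy inequality and Hoeffding's lemma give, for $t>0$,
$$tN(p+\delta)\le K(\pi\mid\gamma)+\log E_\gamma e^{tS}\le K(\pi\mid\gamma)+tN(p+\delta')+Nt^2/8 .$$
If $\delta>\delta'$, take $t=4(\delta-\delta')$ to obtain $2N(\delta-\delta')^2\le K(\pi\mid\gamma)$. Now use (3.5) and let $N\to\infty$. □

PROOF OF THE MULTIPLICITY THEOREM. By Lemma 2(a), the curve
$$\theta^*(s)=\sum_{p<k}s^p\Phi_p(\theta_0) \tag{3.6}$$
has range at most $kr\le R$, so it lies in $\Theta$ for small $s$.

Let $Q$ be a relation on $V$, and apply Lemma 1 on a much larger set $V'$. Under $\mu_{V'}T_s$, the conditional law on $V$ given a configuration $\bar y$ on $V'\setminus V$ is $\mu^{\theta^*(s)}_{V,\bar y}+O(s^k)$. Averaging shows that $\mu_VT_s$ is within $O(s^k)$ of $\mathscr T_{\theta^*(s)}(V)$. If $Q$ is structural, it follows that $Q(\mu_VT_s)=O(s^k)$.

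If $\theta_0$ is mixing and $Q$ is any relation, apply Lemma 3 on a cube containing $V$, with $\theta_1=\theta_0$, $\theta_2=\theta^*$ and $g$ a large multiple of $\log(1/s)$. This gives $Q(\mu_VT_s)=O(s^k\log^{d/2}(1/s))$ as $s\downarrow0$. The left side is analytic, so (i) follows.

By Lemma 2(a), there are a pixel $j$ with $R<\|j\|=(k+1)r\le2R$ and a configuration $x$ such that $\beta=\Delta_0\Delta_jH_{\Phi_k(\theta_0)}(x)\ne0$. The lower coefficients have smaller range, so Lemma 1 gives
$$\Delta_0\Delta_j\log(MT_s)(x)=\beta s^k+O(s^{k+1}),\qquad M\in\mathscr T_{\theta_0}(W). \tag{3.7}$$
The polynomial (2.4) equals $M(x^0)M(x^j)\big(e^{\Delta_0\Delta_j\log M(x)}-1\big)$. It is structural by (2.1), and it has multiplicity $k$ by (3.7). □

**4. Rates of convergence.** In Lemmas 4–6 all tables are on $W$. The upper bounds depend on how quickly noise carries a table away from the model, as measured by
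$$\mathrm{sep}(\theta,s)=\min\{|MT_s-M'|:\ M\in\mathscr T_\theta(W),\ M'\in\mathscr T_{\theta'}(W),\ \theta'\in\Theta\}.$$
This function is continuous. We first exclude zeros away from $s=0$. The last step of that argument is a form of the weak transitivity of conditional independence given a binary variable [see Pearl (1988)].

LEMMA 4. *For symmetric noise, $\mathrm{sep}(\theta_0,s)>0$ whenever $s\neq0$.*

PROOF. Suppose that $MT_s=M'$, with $M\in\mathscr T_\theta(W)$, $M'\in\mathscr T_{\theta'}(W)$ and $\theta$ non-Bernoulli. Since $T_{-s}$ preserves product tables, $\theta'$ is also non-Bernoulli. Exchanging the two if necessary, we may take $T_s=A_\varepsilon$ with $0<\varepsilon<\frac12$. Let $X\sim M$, and let $Y\sim M'$ be its noisy version.

Order $\mathbb Z^d$ lexicographically, and put $v=\max N(\theta)$ and $v'=\max N(\theta')$. The law of $X_{-v}$ given the other $X_i$ involves only pixels $i\preceq0$, and it depends on $X_0$. Fix values of the $X_i$ with $i\prec0$, $i\ne-v$, for which this dependence is present.

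Likewise, the law of $Y_{v'}$ given the other $Y_i$ involves only pixels $i\succeq0$. Fix values of the $Y_i$ with $i\succ0$, $i\ne v'$, for which it depends on $Y_0$. This conditional law is unchanged if we condition on $X_i$ in place of $Y_i$ for $i\prec0$. To see this, apply $A_\varepsilon^{-1}$ in those coordinates to the identity that defines it.

Let $P_\pm$ be the $2\times2$ matrix of probabilities of $(X_{-v},Y_{v'})$, jointly with the fixed values and with $X_0=\pm1$. Define $P'_\pm$ in the same way with $Y_0=\pm1$. All four matrices are positive and of rank one. Moreover, $P_\pm=p_\pm q_\pm^{\mathsf T}$ with $p_+,p_-$ linearly independent, while $P'_+$ and $P'_-$ have different row spaces. But $P'_\pm=(1-\varepsilon)P_\pm+\varepsilon P_\mp$, so
$$0=\det P'_+=\varepsilon(1-\varepsilon)\det(p_+,p_-)\det(q_+,q_-).$$
Thus $q_+$ and $q_-$ are parallel, and $P'_+,P'_-$ have the same row space. This is a contradiction. □

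The next lemma is the main estimate. Expansion (3.7) is not enough here, because $\theta$ may have small long-range terms that cancel those created by the noise.

LEMMA 5. *There are $c,\delta>0$ such that, for all rates $\lambda$, all $|\theta-\theta_0|\le\delta$ and all $|s|\le\delta$,*
$$\mathrm{sep}(\theta,s)\ge c|s|^{2R/r-1}.$$

PROOF. Put $\kappa=2R/r-1$. If the lemma fails, there is a sequence along which $\theta\to\theta_0$, $s\to0$ and $|MT_s-M'|=o(|s|^\kappa)$, with $M\in\mathscr T_\theta(W)$, $M'\in\mathscr T_{\theta'}(W)$ and $\theta'\in\Theta$. Changing the sign of $\lambda$ if necessary, we take $s>0$. We pass to subsequences freely, and assume that $\lambda$ converges.

Write $f^\theta_{ij}=\exp(\Delta_i\Delta_jH_\theta)-1$. For $0\le u\le1$, let $f_{ij}(u)$ and $Z(u)=\mathrm{diag}(z_l(u))$ be computed from $\mu^\theta_{W,+}T_{us}$. Then $\|f_{ij}(0)\|_\infty\le\|f^\theta_{ij}\|_\infty$ for all $i\neq j$. Lemma 1 gives the same expansion for $\mu^\theta_{W,+}$ as for $M$, and $m_*>\kappa$. Therefore
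$$f_{ij}(0)=f^\theta_{ij},\qquad f_{ij}(1)=f^{\theta'}_{ij}+o(s^\kappa)\qquad(i\in B_{2R},\ j\in W\setminus\{i\}). \tag{4.1}$$

*Rescaling.* Choose a linear functional $\xi\le\|\cdot\|$ which takes the value $r$ at some point of $N(\theta_0)$. Put
$$\rho=\max\big\{(s\|f^\theta_{0j}\|_\infty)^{1/\xi(j)}:\ j\in B_R,\ \xi(j)>0\big\}.$$
Then $\rho\to0$ and $\rho^r\ge cs$, whence
$$s^{\kappa+1}\le C\rho^{2R}. \tag{4.2}$$
Define a matrix $G(u)$, indexed by $W$, whose entries are functions of $x$:
$$G_{ij}(u)=s\rho^{-\xi(j-i)}f_{ij}(u)\ \text{ if }\xi(j-i)>0,\qquad G_{ij}(u)=0\ \text{ otherwise}.$$
Let $g(u)=\max_{i,j}\|G_{ij}(u)\|_\infty$, so that $g(0)\le1$. From (3.2),
$$\partial_uG=GZG+O(sg). \tag{4.3}$$
Indeed, the pixels $l$ with $\xi(i)<\xi(l)<\xi(j)$ give $(GZG)_{ij}$. If $\xi(l)\le\xi(i)$, then $\rho^{-\xi(j-i)}\le\rho^{-\xi(j-l)}$, so $l$ contributes $O(s\|G_{lj}\|_\infty)$. The case $\xi(l)\ge\xi(j)$ is symmetric, and the error term of (3.2) contributes $O(s\|G_{ij}\|_\infty)$.

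The entry $(GZG)_{ij}$ involves only entries with smaller values of $\xi(j-i)$. As long as $sg\le1$, induction over these finitely many values bounds $g$ by a fixed constant. For small $s$, continuity then gives this bound on all of $[0,1]$.

Also $Z(u)=Z(0)+O(s)$. Along a subsequence, $G$ therefore converges uniformly to a solution of $\partial_uG=GZG$ with $Z$ independent of $u$. From now on $G$ and $Z$ denote the limits. Since $G(0)Z$ is nilpotent, the solution is $G(u)=(1-uG(0)Z)^{-1}G(0)$. Thus, for every $x$,
$$G(1)-G(0)=G(0)\,Z\,G(1). \tag{4.4}$$

*The extreme entry.* Let $i\in B_{2R}$ and $0<\xi(j-i)\le2R$. By (4.1) and (4.2),
$$G_{ij}(0)=\lim s\rho^{-\xi(j-i)}f^\theta_{ij},\qquad G_{ij}(1)=\lim s\rho^{-\xi(j-i)}f^{\theta'}_{ij}. \tag{4.5}$$
Whether these functions vanish identically depends only on $j-i$. Let $S_0$ and $S_1$, respectively, be the sets of differences for which they do not. Both lie in $B_R$.

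The set $S_0$ is nonempty by the choice of $\rho$. If $j$ minimizes $\xi$ on $S_0$, then (4.4) gives $G_{0j}(1)=G_{0j}(0)$, so $S_1$ is nonempty too.

Order $\mathbb Z^d$ by $\xi$, breaking ties lexicographically, and put $v=\max S_0$ and $v'=\max S_1$. The $(-v,v')$ entry on the left of (4.4) vanishes, since $v+v'$ exceeds both maxima and $\xi(v+v')\le2R$. On the right, a pixel $l$ contributes only if $l+v\in S_0$ and $v'-l\in S_1$. This forces $l\preceq0$ and $l\succeq0$. Hence
$$G_{-v,0}(0)\;z_0\;G_{0,v'}(1)\equiv0. \tag{4.6}$$

*The contradiction.* For $l\succ0$, commuting the differences gives
$$\|\Delta_lf^\theta_{-v,0}\|_\infty\le C\|f^\theta_{-v,l}\|_\infty .$$
Here $l+v\notin S_0$ and $\xi(l+v)\ge\xi(v)$, so the right side is $o(\rho^{\xi(v)}/s)$. Thus the first factor in (4.6) depends only on pixels $l\preceq0$. In the same way, the last factor depends only on pixels $l\succeq0$.

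Flipping $x_0$ replaces $f^\theta_{-v,0}$ by $-f^\theta_{-v,0}/(1+f^\theta_{-v,0})$, and similarly for $f^{\theta'}_{0,v'}$. The denominators are bounded above and away from zero, so this flip does not affect whether either factor vanishes. We may therefore choose the colors at $l\prec0$ to make the first factor nonzero, and those at $l\succ0$ to make the last nonzero. Finally, choose $x_0$ with $\lambda(-x_0)\ne0$, so that $z_0\ne0$. This contradicts (4.6). □

The sampling error is controlled by conditional centering, as in Comets and Janžura (1998). This is why phase transitions do not affect the upper bounds.

LEMMA 6. *There is $C_0$, depending only on $W$, $B_R$ and $\bar\varepsilon$, such that $EJ(\theta,\varepsilon)^2\le C_0/n$ whenever the true parameters are $\theta\in\Theta_R$ and $\varepsilon\in[0,\bar\varepsilon]$.*

PROOF. Let $e_i$ be the indicator table of the pattern $Y_{i+W}$. Let $M_i\in\mathscr T_\theta(W)$ be the conditional law of $X_{i+W}$ given $X$ elsewhere. The vector $e_iA_\varepsilon^{-1}-M_i$ is bounded and depends only on $(X,Y)$ in $i+W+B_R$. It has mean zero given $(X,Y)$ outside $i+W$. These vectors are therefore orthogonal in $L^2$ beyond a fixed distance, and their average over $\Lambda^\circ$ has second moment at most $C_0/n$. The average of the $M_i$ lies in $\mathscr T_\theta(W)$ by convexity. □

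PROOF OF THE UPPER BOUNDS. We claim that, for $|s|\le s(\bar\varepsilon)$ and $\theta$ in a neighborhood $U$ of $\theta_0$,
$$\mathrm{sep}(\theta_0,s)\ge c|s|^k,\qquad \mathrm{sep}(\theta,s)\ge c|s|^{\kappa_+}. \tag{4.7}$$
For small $s$, the first inequality follows from (3.7), because $\Delta_0\Delta_j\log M'=0$ for every table $M'$ of the model. The second is Lemma 5 if $k\ge2$. If $k=1$, then by Lemma 1 the expansion (3.7) persists for $\theta$ near $\theta_0$, with $\beta$ continuous in $\theta$. For $s$ bounded away from zero, both inequalities follow from Lemma 4 and compactness.

Suppose that $J(\theta,\varepsilon)\le\eta$ and $J(\theta',\varepsilon')\le\eta$, and let $M,M'$ be the nearest tables in (2.5). With $s=s(\varepsilon)-s(\varepsilon')$ we have $|MT_s-M'|\le C\eta$. Using also (2.1),
$$\mathrm{sep}(\theta,s)\le C\eta,\qquad|\varepsilon-\varepsilon'|\le|s|,\qquad|\theta-\theta'|\le C|M-M'|\le C(|s|+\eta). \tag{4.8}$$

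Take $(\theta,\varepsilon)$ to be the truth, $(\theta',\varepsilon')=(\hat\theta,\hat\varepsilon)$ and $\eta=J(\theta,\varepsilon)$. By (4.7), the total error is at most $C(\eta^{1/\kappa_+}+\eta)$. Lemma 6 and Jensen's inequality give part (i) of the estimation theorem.

The interval $I$ is honest by Lemma 6 and Markov's inequality. At $(\theta_0,\varepsilon_0)$, apply (4.8) with $\eta=J(\theta_0,\varepsilon_0)+\sqrt{C_0/(\alpha n)}$. By (4.7), the length of $I$ is at most $C\eta^{1/k}$. This proves part (i) of the confidence theorem. □

PROOF OF THE LOWER BOUNDS. Take curves as in Lemma 3, let $s=\delta n^{-1/(2m)}$, and define $\varepsilon_1$ by $s(\varepsilon_1)=s(\varepsilon_0)-s$. The observations at $(\theta_1(s),\varepsilon_0)$ and $(\theta_2(s),\varepsilon_1)$ have laws $\mu^1_\Lambda T_sA_{\varepsilon_1}$ and $\mu^2_\Lambda A_{\varepsilon_1}$. By Lemma 3 with $g=\ell$, their total variation distance $\tau$ satisfies
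$$\tau\le C\delta^m+o(1),\qquad\text{while}\quad|\varepsilon_0-\varepsilon_1|\ge c\delta n^{-1/(2m)}. \tag{4.9}$$

For the confidence theorem, take $\theta_1=\theta_0$, $\theta_2=\theta^*$ and $m=k$. At $(\theta_0,\varepsilon_0)$, an honest interval contains both $\varepsilon_0$ and $\varepsilon_1$ with probability at least $1-2\alpha-\tau$. A small $\delta$ gives (ii).

For the estimation theorem we move both points. Suppose that $\vartheta(s)$ is a polynomial curve in $\Theta_R$, with $\vartheta(0)=\theta_0$, such that $\Phi(-s,\vartheta(s))$ is even in $s$ modulo $s^m$. The group law then gives $\Phi(2s,\vartheta(-s))\equiv\vartheta(s)$ modulo $s^m$. So Lemma 3 applies to $\theta_1(s)=\vartheta(-s/2)$ and $\theta_2(s)=\vartheta(s/2)$.

If $k=1$ or $k$ is even, take $\vartheta=\theta^*$. Then
$$\Phi(-s,\vartheta(s))=\theta_0-s^k\Phi_k(\theta_0)+O(s^{k+1}),$$
and we may take $m=\kappa_-$.

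If $k\ge3$ is odd, let $\vartheta$ be the Taylor polynomial of degree $k$ of
$$\Phi\big(s,\ \theta_0-\tfrac12s^{k-1}\Phi_{k-1}(\theta_0)\big).$$
Its coefficient of $s^p$ is a multiple of $\Phi_p(\theta_0)$ for $p<k$, and its coefficient of $s^k$ is $\Phi_k(\theta_0)-\frac12\Gamma'(\theta_0)\Phi_{k-1}(\theta_0)$. By both parts of Lemma 2, $\vartheta$ lies in $\Theta_R$. For some interaction $\psi$,
$$\Phi(-s,\vartheta(s))=\theta_0-\tfrac12s^{k-1}\Phi_{k-1}(\theta_0)+s^{k+1}\psi+O(s^{k+2}).$$
This is even modulo $s^{k+2}$, so again we may take $m=\kappa_-$.

Every estimator of $\varepsilon$ has expected error at least $\frac12(1-\tau)|\varepsilon_0-\varepsilon_1|$ at one of the two points, and (4.9) gives the bound. If $k\ge2$, then $\theta_2(s)-\theta_1(s)=s\Phi_1(\theta_0)+O(s^3)$, and $\Phi_1(\theta_0)\ne0$ by Lemma 2(a). The same argument therefore applies to $\theta$. □

**5. Example in one dimension.** Let $d=1$ with the usual norm, and let $R$ be a positive integer. Then $\Theta_R$ describes the stationary Markov chains of order $R$ with positive transition probabilities. Let $\theta_0$ be the first-order chain which leaves $+1$ with probability $a$ and leaves $-1$ with probability $b$, where $a,b\in(0,1)$ and $u=1-a-b\ne0$.

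*Symmetric noise.* For any word $w$ of length $R$,
$$Q(M)=M(+w+)M(-w-)-M(+w-)M(-w+)$$
is a relation. For the chain $\theta_0$ under noise of level $\varepsilon$, it is the determinant of a product of $2\times2$ matrices, and it equals
$$\frac{ab}{(a+b)^2}(1-2\varepsilon)^2u^{R+1}[\varepsilon(1-\varepsilon)]^R .$$
For $R=1$ this is the single root in (4.15) of Barsky and Gandolfi (1995). In general the root has multiplicity $R$, and by the multiplicity theorem no relation does better.

*Unequal flip probabilities.* Now let $\varepsilon=(\varepsilon^+,\varepsilon^-)$, where the color $\pm1$ is flipped with probability $\varepsilon^\pm$ and both numbers are unknown. Assume that $\varepsilon_0^\pm>0$ and $\varepsilon_0^++\varepsilon_0^-<1$.

THEOREM. *Let $\theta_0$ be the chain above, and let $\mathscr U$ be a sufficiently small closed ball about $(\theta_0,\varepsilon_0)$ in $\Theta_R\times\mathbb R^2$. For every $R\geq1$ and all large $n$,*
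$$cn^{-1/(4R-2)}\le\inf_{\tilde\varepsilon}\ \sup_{(\theta,\varepsilon)\in\mathscr U}E|\tilde\varepsilon-\varepsilon|\le Cn^{-1/(4R-2)},$$
*where the infimum is over all estimators based on $n$ consecutive observations. The ball and the constants may depend on $R$.*

PROOF. For the upper bound, minimize (2.5) over $\mathscr U$. The proof of Lemma 6 is unchanged. On one pixel, $A_\varepsilon A_{\varepsilon'}^{-1}$ is near the identity and has row sums 1, so its logarithm has row sums 0. It is therefore $T_s$ for some rates $\lambda$, with $s$ comparable to $|\varepsilon-\varepsilon'|$. Lemma 5 with $r=1$ and the argument of (4.8) give the bound.

For the lower bound we use stationary renewal processes, with a renewal at each $+1$. Let $S_m$ be the probability that a gap exceeds $m$, and let $S(z)=\sum_m S_mz^m$. The chain $\theta_0$ has
$$S(z)=\frac{1-uz}{g(z)},\qquad g(z)=1-\gamma z,\qquad\gamma=1-b .$$
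The renewal sequence has generating function $U(z)=1/[(1-z)S(z)]$. Retaining each $+1$ independently with probability $1/(1+t)$, and flipping the others, gives another stationary renewal process. This thinning replaces $U$ by $(U+t)/(1+t)$, and hence replaces $S$ by
$$S^t=\frac{(1+t)S}{1+t(1-z)S}. \tag{5.1}$$

Let $B$ be the Butterworth (1930) polynomial of degree $R$. It is the real polynomial with $B(0)=1$ whose roots are those of $1+(-1)^Rw^{2R}$ in the open left half-plane. Thus $B'(0)>0$ and
$$B(w)B(-w)=1+(-1)^Rw^{2R}.$$
With $\sigma=u/(\gamma B'(0))$, put $P(z)=B(\sigma t(1-z))$ and $\tilde P(z)=B(-\sigma t(1-z))$. On any fixed disc, as $t\downarrow0$,
$$1/P-\tilde P=O\big(t^{2R}|1-z|^{2R}\big). \tag{5.2}$$

Let $h$ be the linear polynomial with $h(1)=g(1)$ and $h(0)P(0)=1+t$. Then $h=g+t(1-u/\gamma)(1-z)+O(t^2)$, so $h=h(0)(1-\gamma_tz)$ with $\gamma_t\to\gamma$. We now redefine $S$, and define $\tilde S$, by
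$$S=\frac{hP-g}{t(1-z)g},\qquad \tilde S=C_t\,\frac{h-g\tilde P}{t(1-z)h},$$
where $C_t$ makes $\tilde S(0)=1$. Note that $S(0)=1$. Both numerators vanish at $z=1$, so $(1-\gamma z)S$ and $(1-\gamma_tz)\tilde S$ are polynomials of degree at most $R$. The first tends to $(1-u/\gamma)+(u/\gamma)g=1-uz$. By (5.1),
$$S^t=(1+t)\,\frac{h-g/P}{t(1-z)h}.$$
By (5.2), $C_t=1+t+O(t^{2R-1})$. On the disc $|z|\le3/\gamma$, the analytic functions $(1-\gamma_tz)S^t$ and $(1-\gamma_tz)\tilde S$ therefore differ by $O(t^{2R-1})$, and both tend to $1-uz$.

The coefficient of $z^m$ in $N(z)/(1-\gamma_tz)$ is $\gamma_t^m\sum_{l\le m}N_l\gamma_t^{-l}$. For the two functions just considered, Cauchy's estimates show that these partial sums differ by $O(t^{2R-1})$, uniformly in $m$. They tend uniformly to $1$ for $m=0$ and to $a/\gamma$ for $m\ge1$. Hence
$$S^t_m/\tilde S_m=1+O(t^{2R-1})\qquad\text{uniformly in }m. \tag{5.3}$$

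For each of $S$, $S^t$ and $\tilde S$, the ratio of coefficient $m+1$ to coefficient $m$ is thus uniformly close to $a$ for $m=0$ and to $\gamma$ for $m\ge1$. So all three define renewal processes. This ratio is the probability of a further $-1$ after a run of exactly $m$ of them. For $S$ and $\tilde S$ it is constant for $m\ge R$. These two processes are therefore Markov chains of order $R$, and their interactions $\theta_t$ and $\tilde\theta_t$ tend to $\theta_0$.

The stationary law of the current run length is proportional to the coefficients. By (5.3) and the chain rule, the processes given by $S^t$ and $\tilde S$ have relative entropy at most $Cnt^{4R-2}$ on $n$ pixels.

Now compare $\theta_t$, observed through the thinning followed by $A_{\varepsilon_0}$, with $\tilde\theta_t$, observed through $A_{\varepsilon_0}$ alone. Both points lie in $\mathscr U$ for small $t$, and their values of $\varepsilon^+$ differ by $t(1-\varepsilon_0^+-\varepsilon_0^-)/(1+t)$. The relative entropy of the observations is still at most $Cnt^{4R-2}$. Take $t=\delta n^{-1/(4R-2)}$ with $\delta$ small. Pinsker's inequality and the two-point bound of Section 4 complete the proof. □

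The exponent in Lemma 5 therefore cannot be improved for general rates $\lambda$. We do not know whether it is sharp for symmetric noise when $R\ge4r$.
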